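# Federated Maximum Coverage Needs Many Rounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated algorithms for submodular maximization learn about the clients' data by evaluating utilities and marginal gains over several rounds. Their main applications are maximum coverage and facility location. Yet the known multi-round query lower bounds use submodular functions that no such data set can produce. We prove that coverage itself needs many rounds. With $m$ items and polynomially many exact evaluations, any constant approximation takes $\Omega(\sqrt{\log m/\log\log m})$ rounds, whatever the privacy budget. Below this threshold, $r$ rounds give a ratio of at most $m^{-\Omega(1/r^2)}$. The adaptive complexity of maximum coverage is therefore $(\log m)^{\Theta(1)}$. We also show that arbitrary locally private protocols with polynomially many clients need $\Omega(\log\log m)$ rounds, although one round is enough without privacy.

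**CCS CONCEPTS**

• Theory of computation → Approximation algorithms analysis; • Security and privacy → Privacy-preserving protocols.

**KEYWORDS**

maximum coverage, adaptive complexity, federated computation, differential privacy

## 1 INTRODUCTION

In federated computation, a server solves a problem over data that never leave the clients. It sends a batch of questions, waits for the answers, and decides what to ask next. Every round requires the clients to respond, so the number of rounds is a basic cost.

The paper *Federated Submodular Maximization with Differential Privacy* [1] brings submodular maximization to this setting. Its algorithms choose $k$ of $m$ items by asking the clients for noisy marginal gains, and they take at least $k$ rounds. Its applications are maximum coverage and facility location. How few rounds would do for these two problems?

For general monotone submodular functions, a constant approximation takes $\log m$ rounds of evaluations, up to a factor of $\log\log m$ [6]. But the hard functions are built by truncating linear functions, and they are not coverage functions. Coverage is much more rigid: for example, a coverage function that is additive on pairs is additive everywhere. It was thus possible that a constant number of rounds suffices for every data set of the kind studied in [1].

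**Our Results.** We rule this out. Our main theorem concerns protocols that access the data through polynomially many utility evaluations, as the three algorithms of [1] do when run without subsampling. For $r$ up to a constant times $\sqrt{\log m/\log\log m}$, every such $r$-round protocol has approximation ratio at most $m^{-\Omega(1/r^2)}$. This holds for unweighted coverage, exact answers and unlimited computation. The hard data sets have $m^{O(\log m)}$ tuples per client. We know of no published lower bound for coverage in this model beyond one round.

A client can do more than evaluate utilities. Without privacy, it could send its tuples in one round. Our second theorem shows that privacy closes this route: when each client holds one tuple, every differentially private protocol with polynomially many clients needs $\Omega(\log\log m)$ rounds.

Both proofs use a sequence of hidden keys. A small population of heavy tuples cancels the trace of key $j+1$ on small queries. A query large enough to get past this cancellation hits a *mask* and learns nothing more, unless it was chosen with knowledge of key $j$.

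The difficulty is that the masks must be hidden too, and must not make the tuples easy to cover. With random sets as keys, the cost is raised to a power at each level, which allows only about $\log\log m$ levels. We use points and lines over $\mathbb Z[X]$ to make each mask a quadratic polynomial in few variables. The cost is then only multiplied by a polylogarithmic factor per level.

The contributions are:

- A method for hiding a sequence of keys in a coverage function. (Section 4.1)
- An $\Omega(\sqrt{\log m/\log\log m})$ round lower bound for query-based protocols. (Section 4.2)
- An $\Omega(\log\log m)$ round lower bound for arbitrary locally private protocols. (Section 4.3)

## 2 RELATED WORK

**Adaptivity of Submodular Maximization.** Balkanski and Singer [6] introduced adaptive complexity and proved an $\Omega(\log m/\log\log m)$ lower bound. We follow their plan of revealing one layer per round. For fixed $\eta>0$, the ratio $1-1/e-\eta$ is attainable in $O(\log m)$ rounds [5, 9]. Li, Liu and Vondrák [15] proved stronger lower bounds for general submodular functions as the ratio approaches $1-1/e$.

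**Lower Bounds for Coverage.** The closest result is by Balkanski, Rubinstein and Singer [4]. They showed that polynomially many sampled values of a coverage function give a ratio of at most $2^{-\Omega(\sqrt{\log m})}$. This concerns a single batch of values. Assadi and Khanna [3] proved round lower bounds when the items, rather than the individuals, are split among machines with limited communication. That low-order intersections do not determine the size of a union goes back to Linial and Nisan [16].

**Interaction under Differential Privacy.** Gupta et al. [11] solved private coverage with a trusted server. Kasiviswanathan et al. [14] related local privacy to statistical queries and showed that interaction helps. Later separations concern linear classifiers [7, 8] and pointer chasing [13]. Section 4.3 uses the simulation idea of [14], moment matching as in [7], and a pairwise correlation argument as in [10]. Asi et al. [2] study the sample complexity of private selection through restricted federated interfaces.

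## 3 PRELIMINARIES

**Maximum Coverage.** Let $V$ be a set of $m$ items. A *tuple* is a set $x\subseteq V$, namely the items that cover one individual. Put $\chi_x(S)=1$ if $x\cap S\ne\emptyset$, and $\chi_x(S)=0$ otherwise. A data set $D$ is a multiset of $n$ tuples, and
$$f_D(S)=\sum_{x\in D}\chi_x(S),\qquad \mathsf{OPT}=\max_{|S|\le k}f_D(S).$$
This is facility location with benefits in $\{0,1\}$, so our bounds apply to that problem too. A *weighted coverage function* is a nonnegative combination of the $\chi_x$.

**Federated Protocols.** The data set is divided among $l$ clients. In each of $r$ rounds, the server broadcasts a message and every client replies with a finite string. The server then outputs a set $\tilde S$ of at most $k$ items.

A protocol is *query-based* if each broadcast names a batch of sets, and each client accesses its data only by evaluating its own coverage function on these sets. A marginal gain takes two evaluations. With one client and exact replies, this is the usual adaptivity model [6].

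A protocol is *$\varepsilon$-differentially private* if changing one tuple changes the probability of each transcript by a factor of at most $e^\varepsilon$. The transcript includes the server's coins.

**Random Tuples.** We work with signed measures on $2^V$ and write $\|\cdot\|$ for the $\ell_1$ norm. The product of two distributions is the law of the union of independent samples. It extends bilinearly, and its unit $\mathbf 1$ is the point mass at $\emptyset$. The *miss function*
$$\hat\mu(S)=\mu\{x:x\cap S=\emptyset\}$$
is multiplicative and determines $\mu$ by Möbius inversion.

If $\phi=\sum_xw_x\chi_x$ is a weighted coverage function, then $e^{-\phi}$ is the miss function of a distribution: keep each $x$ independently with probability $1-e^{-w_x}$ and take the union. Hence $1-e^{-\phi}$ is again a weighted coverage function.

**Three Tools.** Throughout, $m$ is sufficiently large, $q\ge\ln^3m$ is an integer, $1\le r\le\ln m$, $R=r+1$, and $\omega=q^{-2}$. Define
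$$\nu_i=2(-1)^{i+1}\binom{2q}{q+i}\Big/\binom{2q}{q},\qquad i=1,\dots,q,$$
so that $\|\nu\|_1\le2q$. Placing such weights on the squares $i^2$ is familiar from the dual polynomial for OR [18].

**Lemma 3.1.** *For all $z\ge0$, we have $0\le1-\sum_i\nu_ie^{-i^2z}\le q!\,z^q$. In particular, $\sum_i\nu_i=1$, and $\sum_i\nu_ii^{2t}=0$ for $1\le t<q$.*

**Lemma 3.2.** *Let $\Delta\ge1$, and let $P$ be the law of a finite vector of independent Poisson variables with means at least $(q^4\Delta)^3$. For every integer vector $\delta$ with $\|\delta\|_1\le\Delta$, there is $\xi\ge0$ of total mass at most $e^{-3q}$ such that, for all integer vectors $\mathbf c$,*
$$|P(\mathbf c-\delta)-P(\mathbf c)|\le8q^{-4}P(\mathbf c)+\xi(\mathbf c).$$

The third tool follows from the partial identification argument of Wigderson and Yehudayoff [19].

**Lemma 3.3.** *Let $Q\ge2$ and $L=\lfloor\log_2Q\rfloor$. Let $\mathcal S\ni\emptyset$ be a family of at most $Q$ sets, and let $\rho:\mathcal S\to\mathbb Z$ satisfy $\rho(\emptyset)=0$. Then $\rho=\sum_{1\le|x|\le L}\beta_x\chi_x$ on $\mathcal S$ for some integers $\beta_x$ with $|\beta_x|\le2Q^{L+1}\max|\rho|$.*

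The three proofs are in Appendices B.1–B.3.

## 4 OUR LOWER BOUNDS

We first describe the common part of the two constructions, and then give each choice of keys.

### 4.1 Layered Coverage Functions

A *layered system* consists of distributions $M_j$ and $W_j$ for $j\le r$, called masks and noise, and a distribution $N_R$, called the signal. For $j\le r$, put
$$K_j=\sum_i\nu_iW_j^{i^2},\qquad P_j=\sum_i\frac{|\nu_i|}{\|\nu\|_1}W_j^{i^2},\qquad N_j=M_j\big((1-\omega)\mathbf 1+\omega P_j\big).$$
For $1\le t\le R$, define the signed measure
$$U^{(t)}=N_1+\sum_{j<t}(1-\omega)^jM_1\cdots M_j\,(\mathbf 1-K_j)(N_{j+1}-\mathbf 1).\tag{1}$$

In both constructions, objects with index $j$ depend only on the first $j$ keys. Thus $U^{(t)}$ depends only on the first $t$ keys. We will show that a query made without key $j$ cannot see term $j$ of (1). We also need $U^{(R)}$ to be nearly nonnegative, which the following condition ensures.

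**Definition 4.1 (Absorption).** A layered system is *absorbing* if, for all $j\le r$ and $i\le q$, there is a measure $\xi\ge0$ with $\|\xi\|\le e^{-2q}$ such that, pointwise,
$$\big|(N_{j+1}-\mathbf 1)W_j^{i^2}\big|\le8q^{-4}W_j^{i^2}+\xi.$$

**Lemma 4.2.** *For an absorbing system, the normalized positive part $U$ of $U^{(R)}$ satisfies*
$$\|U-U^{(R)}\|\le2re^{-q},\qquad\|U-M_1\cdots M_rN_R\|\le3r\omega.$$

The proof is in Appendix B.4.

### 4.2 Query-Based Protocols

Fix an integer $C\ge1$ and allow $m^C$ queries. Set
$$b=96(C+2),\qquad a=100bR,\qquad d=50R,\qquad q=\lfloor m^{1/(12ad)}\rfloor.$$
Suppose that $r\le c\sqrt{\ln m/\ln\ln m}$, where $c=c(C)>0$ is small. Then $q\ge\ln^3m$, $q\ge4ad$, and $q\ge m^{c/r^2}$.

**Items and Keys.** Let $\mathcal P(d,B)$ be the set of polynomials in $\mathbb Z[X]$ of degree below $d$ with coefficients in $\{0,\dots,B-1\}$. Define
$$F=\mathcal P(d,q),\qquad J=|F|=q^{50R},\qquad H=F^a\setminus\{0\},$$
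$$Y=\mathcal P(2d,q^5)^a,\qquad Z=\mathcal P(2d,q^5+q^3)^a,\qquad\Sigma=\mathcal P(3d,q^7)^b.$$
We use this ring because it has no zero divisors and has many elements with small coefficients. We have $|Y|=J^{10a}$, $|\Sigma|=J^{21b}$, and $|Z|=(1+q^{-2})^{2ad}|Y|\le2|Y|$. Also $y+\tau h\in Z$ for all $y\in Y$, $\tau\in F$ and $h\in H$.

The *keys* $g_1,\dots,g_R$ are independent uniform matrices in $F^{b\times a}$. Each maps $Z$ into $\Sigma$. An *item* is
$$v=(z,h,p_1,s_1,\dots,p_R,s_R)\in Z\times H\times\Sigma^{2R}.$$
As in low-degree testing [17], we read it as a line together with the claims $g_jz=p_j$ and $g_jh=s_j$. There are at most $J^{12a}\le m$ items, and we pad $V$ with unused ones. Note that $m\le J^{24a}$. Let $A$ be the set of items whose claims are all true, and let $k=|A|=|Z||H|$.

The item $v$ *passes through* $y\in Y$ if $z=y+\tau h$ for some, necessarily unique, $\tau\in F$. Its $j$-th *value* at $y$ is then $p_j-\tau s_j$. Two facts follow.

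- **(F1)** Exactly $J|H|$ items of $A$ pass through each $y$, and their $j$-th value there is $g_jy$.
- **(F2)** If $(p_j,s_j)\ne(g_jz,g_jh)$, then the $j$-th value of $v$ equals $g_jy$ for at most one $y$. Indeed, $p_j-g_jz=\tau(s_j-g_jh)$ has at most one solution $\tau$.

**Tuples.** We define a layered system for each fixed $y\in Y$. A *node* of depth $j$ is a sequence $\alpha\in\Sigma^j$, and its children are its extensions by one entry. Let $V_\alpha$ be the set of items through $y$ whose first $j$ values are $\alpha$. Put $\eta_j=q^{-50j}/|H|$, so that $\eta_R=1/(J|H|)$.

The pair $(h,s_j)$ has at most $q$ coefficients. There are at most $q^2$ monomials $\Phi$ of degree at most two in them, each with values in $[0,q^{14}]$. The *components* of a node $\alpha$ of depth $j$ are the functions
$$\phi_{\alpha,\Phi}(S)=q^3\eta_j\sum_{v\in S\cap V_\alpha}\Phi(h,s_j),$$
together with one more function $\Psi_\alpha$. At depth $R$, let $\Psi_\alpha(S)=\eta_R|S\cap V_\alpha|$. At smaller depths, let
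$$\Psi_\alpha=q^{30}\sum_\phi(1-e^{-\phi}),\tag{2}$$
where $\phi$ runs over all components of all children of $\alpha$.

These are weighted coverage functions that do not depend on the keys. Distinct children have disjoint item sets, and $q^{30}(1+q^{19})\le q^{50}$. So downward induction gives
$$\Psi_\alpha(S)\le\eta_j|S\cap V_\alpha|.\tag{3}$$

The keys select the nodes $\alpha_j=(g_1y,\dots,g_jy)$. Define the system by
$$\hat W_j=e^{-\Psi_{\alpha_j}},\qquad\hat N_R=e^{-\Psi_{\alpha_R}},\qquad\hat M_j(S)=\exp\Big(-q^3\eta_j\sum_{v\in S\cap V_{\alpha_j}}|s_j-g_jh|^2\Big).$$
Here $|\cdot|^2$ is the sum of the squared coefficients. It is $0$ when $s_j=g_jh$, and lies in $[1,q^{15}]$ otherwise.

**Theoretical Analysis.** Write $U_y$ and $U_y^{(t)}$ for the measures of Section 4.1. With $y$ uniform in $Y$, put
$$f_g=1-\mathbb E_y\hat U_y,\qquad f_g^{(t)}=1-\mathbb E_y\hat U^{(t)}_y.$$
The first lemma shows that a good solution must contain much of $A$.

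**Lemma 4.3.** *Each of these systems is absorbing. Moreover, $f_g(A)\ge0.6$, and $f_g(S)\le2|S\cap A|/k+4r\omega$ whenever $|S|\le k$.*

The second shows that a round reveals essentially only one more key.

**Lemma 4.4.** *Fix $t\le r$, the keys $g_1,\dots,g_{t-1}$, and any $S\subseteq V$. With probability at least $1-m^{-C-1}$ over the other keys,*
$$|f_g(S)-f_g^{(t)}(S)|\le3re^{-q}.$$

The proofs are in Appendices B.5 and B.6. Exact answers could expose the remaining difference. We conceal it by adding random small tuples and applying Lemma 3.3. This gives the main result.

**Theorem 4.5.** *For every $C\ge1$ there is $c>0$ such that the following holds for all large $m$, all $l\ge1$, and all $1\le r\le c\sqrt{\ln m/\ln\ln m}$. There is $k$ such that every randomized $r$-round query-based protocol with at most $m^C$ queries has a data set $D$, with $m^{O(\log m)}$ tuples per client, on which*
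$$\mathsf{OPT}\ge n/4\qquad\text{and}\qquad\mathbb E[f_D(\tilde S)]\le m^{-c/r^2}\cdot\mathsf{OPT}.$$

The proof is in Appendix B.7. With the upper bounds of [5, 6, 9], the theorem shows that the adaptive complexity of maximum coverage is $(\log m)^{\Theta(1)}$ at every fixed ratio in $(0,1-1/e)$.

### 4.3 Arbitrary Locally Private Protocols

A client that inspects a tuple from Section 4.2 may be able to read the keys from its masks. Against arbitrary protocols we therefore use random sets as keys, at the price of fewer levels.

**Items and Keys.** Suppose that $r\le\frac1{10}\ln\ln m$. Set
$$q=\lfloor m^{1/(5\cdot50^r)}\rfloor,\qquad\Lambda_j=q^{50^{R-j}},\qquad k=\Lambda_1^2.$$
Fix $B_0\subseteq V$ of size $k\prod_{j=1}^R\Lambda_j^2\le\Lambda_1^5\le m$. Key $j$ is a uniform subset $B_j\subset B_{j-1}$ of size $|B_{j-1}|/\Lambda_j^2$. Thus $|B_R|=k$.

**Tuples.** Let $\Pi_j(\tau)$ be the law of the set formed by a $\mathrm{Poisson}(\tau)$ number of independent uniform draws from $B_j$. With $T_j=\Lambda_{j+1}^{20}$, take
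$$M_j=\Pi_{j-1}(\Lambda_j),\qquad W_j=\Pi_j(T_j),\qquad N_R=\Pi_R(1).$$

**Theoretical Analysis.** The keys are now hidden from every bounded statistic.

**Lemma 4.6.** *This system is absorbing. Fix $t\le r$, the sets $B_1,\dots,B_{t-1}$, and any $\psi:2^V\to[-1,1]$. Then, over the other keys,*
$$\mathbb E\,|\langle\psi,U-U^{(t)}\rangle|\le3re^{-q}.$$

**Theorem 4.7.** *Let $m$ be large, $1\le r\le\frac1{10}\ln\ln m$, and $\kappa=m^{1000^{-r}}$. Suppose that $n$ clients hold one tuple each, where $m^2\le n\le e^\kappa$, and that $\varepsilon\le\ln m$. There is $k$ such that every $r$-round $\varepsilon$-differentially private protocol has a data set on which*
$$\mathsf{OPT}\ge n/2\qquad\text{and}\qquad\mathbb E[f_D(\tilde S)]\le\mathsf{OPT}/\kappa.$$

Here $\kappa\ge\exp((\ln m)^{0.3})$, so the upper limit on $n$ exceeds every polynomial in $m$. The proofs are in Appendices B.8 and B.9.

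## 5 CONCLUSION

Many rounds are necessary for the applications that motivate federated submodular maximization. A query-based protocol needs a fixed power of $\log m$ rounds for coverage, even with exact answers. A locally private protocol of any form needs an unbounded number.

Neither bound is shown to be tight. For queries, the answer lies between $\sqrt{\log m/\log\log m}$ and $\log m$, up to constants. It is also open whether arbitrary private protocols can reach a constant ratio in $(\log\log m)^{O(1)}$ rounds.

## A LIST OF FREQUENT NOTATIONS

| Symbol | Description |
|---|---|
| $m,n,k,l$ | Numbers of items, tuples, selected items and clients |
| $r$, $R=r+1$ | Numbers of rounds and keys |
| $q$, $\omega=q^{-2}$ | Scale parameter and weight of each layer of heavy tuples |
| $\hat\mu$ | Miss function of a measure $\mu$ |
| $M_j,W_j,N_R$ | Mask, noise and signal |
| $U$, $U^{(t)}$ | Tuple distribution and its surrogate using $t$ keys |
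| $g_j$, $B_j$ | Keys in Sections 4.2 and 4.3 |

## B OMITTED PROOFS

### B.1 Proof of Lemma 3.1

Expanding $(2-2\cos\theta)^q$ gives
$$1-\sum_i\nu_i\cos(i\theta)=\binom{2q}{q}^{-1}(2\sin(\theta/2))^{2q}.$$
The right side lies between $0$ and $\theta^{2q}/\binom{2q}{q}$. Average over $\theta\sim\mathcal N(0,2z)$, using $\mathbb E\cos(i\theta)=e^{-i^2z}$ and $\mathbb E\theta^{2q}=z^q(2q)!/q!$. This gives the inequality. The moment identities follow by Taylor expansion at $z=0$. □

### B.2 Proof of Lemma 3.2

Let $\tau_i$ be the means. Call $\mathbf c$ typical if $|c_i-\tau_i|\le\tau_i^{2/3}$ whenever $\delta_i\ne0$.

For typical $\mathbf c$, the ratio $P(\mathbf c-\delta)/P(\mathbf c)$ is a product of at most $\Delta$ factors $(u/\tau_i)^{\pm1}$ with $|u-\tau_i|\le2\tau_i^{2/3}$. Each factor has logarithm at most $4\tau_i^{-1/3}\le4/(q^4\Delta)$ in absolute value. So the ratio is within $8q^{-4}$ of $1$.

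For the other vectors, put $\xi(\mathbf c)=P(\mathbf c)+P(\mathbf c-\delta)$. Since $\Delta\le\tau_i^{2/3}/2$, the Chernoff bound gives total mass at most $4\Delta\exp(-q^4\Delta/12)\le e^{-3q}$. □

### B.3 Proof of Lemma 3.3

For $S\in\mathcal S$ and $I\subseteq V$, let $\#(S,I)$ count the members of $\mathcal S$ that agree with $S$ on $I$. Choose $I_S$ of maximum size subject to $\#(S,I_S)\le Q2^{-|I_S|}$. The empty set qualifies, and $|I_S|\le L$.

Suppose that $S'\ne S$ agrees with $S$ on $I_S$, and let $v$ be an item on which they differ. By maximality, $\#(S,I_S\cup\{v\})>Q2^{-|I_S|-1}$. Hence $\#(S',I_S\cup\{v\})<Q2^{-|I_S|-1}$, and so $|I_{S'}|>|I_S|$.

The indicators "agrees with $S$ on $I_S$", evaluated on $\mathcal S$, therefore form a matrix $\mathrm{Id}+E$, where $E$ is a $0/1$ matrix and $E^{L+1}=0$. Its inverse $\sum_{i\le L}(-E)^i$ is integral, with absolute row sums at most $2Q^L$. So $\rho$ is an integer combination of these indicators, with coefficients at most $2Q^L\max|\rho|$ in absolute value.

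Each indicator expands into terms $\pm(1-\chi_x)$ with distinct $x\subseteq I_S$. Collecting terms gives the bound on $\beta_x$. The constant term vanishes because $\rho(\emptyset)=0$. □

### B.4 Proof of Lemma 4.2

Put $C_j=\omega P_j-(1-\omega)(N_{j+1}-\mathbf 1)K_j$. Expanding both sides shows that
$$N_j+(1-\omega)M_j(\mathbf 1-K_j)(N_{j+1}-\mathbf 1)=M_j\big(C_j+(1-\omega)N_{j+1}\big).$$
Apply this in (1) for $j=1,\dots,r$ to get
$$U^{(R)}=(1-\omega)^rM_1\cdots M_rN_R+\sum_{j\le r}(1-\omega)^{j-1}M_1\cdots M_jC_j.$$

Each $C_j$ has total mass $\omega$. Since $\omega/\|\nu\|_1\ge8q^{-4}$, absorption bounds the mass of its negative part by $2qe^{-2q}\le e^{-q}$. Thus $U^{(R)}$ has total mass $1$ and negative mass at most $re^{-q}$, which gives the first inequality.

Also $\|C_j\|\le\omega+2e^{-q}$. So the second distance is at most $2r\omega+4re^{-q}\le3r\omega$. □

### B.5 Proof of Lemma 4.3

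*Absorption.* Fix $y$, $j$ and $i$. Let $\vec\phi$ list the components of the children of $\alpha_j$. By (2),
$$\hat W_j^{\,i^2}=\sum_{\mathbf c}P(\mathbf c)\,e^{-\langle\mathbf c,\vec\phi\rangle},$$
where $P$ has independent Poisson coordinates of mean $i^2q^{30}$.

We claim that $\hat N_{j+1}$ is a convex combination of miss functions $e^{-\langle\delta,\vec\phi\rangle}$, with $\delta$ integral and $\|\delta\|_1\le q^6$. For $j=r$, a unit vector does this.

For $j<r$, the vector $s_{j+1}-g_{j+1}h$ has at most $q$ coefficients. Each is an integer linear form in the coefficients of $(h,s_{j+1})$, of $\ell_1$ norm at most $1+adq\le q^2$. So $-\ln\hat M_{j+1}$ is an integer combination of the $\phi_{\alpha_{j+1},\Phi}$, of $\ell_1$ norm at most $q^5$. The other factor of $N_{j+1}$ adds a random integer multiple of $\Psi_{\alpha_{j+1}}$, at most $q^2$. This proves the claim.

Fix such a $\delta$. Whenever $P(\mathbf c)$ or $P(\mathbf c-\delta)$ is positive, $e^{-\langle\mathbf c,\vec\phi\rangle}$ is a product of miss functions of distributions. It is therefore the miss function of a distribution $\pi_{\mathbf c}$, even if $\mathbf c$ has negative entries. Now $W_j^{i^2}=\sum_{\mathbf c}P(\mathbf c)\pi_{\mathbf c}$, and $(N_{j+1}-\mathbf 1)W_j^{i^2}$ is an average over $\delta$ of
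$$\sum_{\mathbf c}\big(P(\mathbf c-\delta)-P(\mathbf c)\big)\pi_{\mathbf c}.$$
Lemma 3.2 with $\Delta=q^6$ gives absorption.

*Values.* By Lemma 4.2, $f_g(S)$ is within $3r\omega$ of $\mathbb E_y[1-e^{-\lambda_y(S)}]$, where
$$\lambda_y(S)=\eta_R|S\cap V_{\alpha_R}|+\sum_{j\le r}q^3\eta_j\sum_{v\in S\cap V_{\alpha_j}}|s_j-g_jh|^2.$$
By (F1), $\lambda_y(A)=1$. Hence $f_g(A)\ge1-1/e-3r\omega\ge0.6$.

For the upper bound, use $1-e^{-\lambda}\le\lambda$ and sum over items. An item of $A$ passes through at most $J$ points, so it contributes at most $\eta_RJ/|Y|\le2/k$.

For an item outside $A$, (F2) shows that each of its $R$ terms is nonzero for at most one $y$. Each term is at most $q^{18}\eta_1=q^{-32}/|H|$. So $k$ such items contribute at most $2Rq^{-32}\le r\omega$. □

### B.6 Proof of Lemma 4.4

Fix $j\ge t$, a point $y$, and a set $S'$ of at least $|H|$ items through $y$. Call an item *correct* if $s_j=g_jh$. We first show that
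$$\Pr[\text{more than half of }S'\text{ is correct}]\le m^{-C-2}.\tag{4}$$

Work over the field $\mathbb Q(X)$. An affine subspace of dimension $u$ contains at most $J^u$ points of $F^a$, since it projects injectively onto some $u$ coordinates. For each direction $h$, there are $J|\Sigma|^{2R}$ items through $y$. So the number of items through $y$ whose direction lies in a given subspace of dimension below $a/2$ is at most
$$J^{a/2+1+42bR}\le J^{0.93a}\le|H|/4.$$

If more than half of $S'$ is correct, we can thus pick $a/2$ correct items with linearly independent directions, in order, in at least $(|S'|/4)^{a/2}$ ways. A fixed sequence with independent directions is correct with probability at most $J^{-ab/2}$, because each of the $b$ rows of $g_j$ must satisfy $a/2$ independent equations. By Markov's inequality, the probability in (4) is at most
$$(4J^{-b})^{a/2}\le J^{-ab/4}\le m^{-b/96}=m^{-C-2}.$$

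Now take every $y$ and every node $\alpha$ of depth $j\in[t,r]$ with $|S\cap V_\alpha|\ge|H|$, and apply (4) to $S'=S\cap V_\alpha$. There are at most $m$ such pairs. So, with probability at least $1-m^{-C-1}$, none of these events occurs. Assume this.

Fix $y$ and $j\in[t,r]$, and put $\zeta=\eta_j|S\cap V_{\alpha_j}|$. By (3) and Lemma 3.1,
$$0\le1-\hat K_j(S)\le q!\,\zeta^q.$$
If $|S\cap V_{\alpha_j}|<|H|$, then $\zeta\le q^{-50}$, and this bound is below $e^{-q}$. Otherwise, at least half of these items are incorrect, so $\hat M_j(S)\le e^{-q^3\zeta/2}$. Using $e^u\ge u^q/q!$, we get
$$\hat M_j(S)\big(1-\hat K_j(S)\big)\le(q!)^2(2/q^3)^q\le e^{-q}.$$

Thus each term $j\ge t$ of (1) has miss function at most $e^{-q}$ in absolute value at $S$. Add the error from Lemma 4.2 and average over $y$. □

### B.7 Proof of Theorem 4.5

We may round $C$ up to an integer. Give all clients identical data, so that it suffices to treat one client who returns exact values. By averaging, it suffices to consider a deterministic protocol on a random data set. We may assume that it never repeats a query and never queries $\emptyset$.

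*The data set.* Put
$$Q=m^C+1,\qquad L=\lfloor\log_2Q\rfloor,\qquad\Gamma=2Q^{L+1},\qquad n_0=\Gamma^{10}=m^{O(\log m)}.$$
By Hoeffding's inequality [12] and a union bound, for each $g$ there is a multiset $D_g$ of $n_0$ tuples with
$$|f_{D_g}(S)-n_0f_g(S)|\le\sqrt{mn_0}\qquad\text{for all }S.$$

There are at most $\Gamma/(2m)$ sets $x$ with $1\le|x|\le L$. Add $w_x$ copies of each, where the $w_x$ are independent and uniform in $\{0,\dots,\Gamma^8-1\}$. This adds at most $n_0/m$ tuples. Pad with empty tuples to size $n=2n_0$. By Lemma 4.3, $\mathsf{OPT}\ge n_0/2$ always.

*The ideal run.* Answer a query $S$ in round $t$ by
$$\lfloor n_0f_g^{(t)}(S)\rfloor+\sum_xw_x\chi_x(S).$$
The queries of round $t$ then depend only on $w$ and $g_1,\dots,g_{t-1}$. The output is independent of $g_R$, so each of its items lies in $A$ with probability at most $J^{-b}$. By Lemma 4.3,
$$\mathbb E_{\rm ideal}[f_g(\tilde S)]\le2J^{-b}+4r\omega.\tag{5}$$

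Call $(g,w)$ *good* if the conclusion of Lemma 4.4 holds for every query of the ideal run, and $\Gamma^7\le w_x<\Gamma^8-\Gamma^7$ for every $x$. Each of the two conditions fails with probability at most $1/m$.

*The real run.* Fix a good pair. For each query $S$ of the ideal run, made in round $t$, let
$$\rho(S)=\lfloor n_0f_g^{(t)}(S)\rfloor-f_{D_g}(S).$$
Since $q\ge\ln^3m$, we have $|\rho(S)|\le\sqrt{mn_0}+3rn_0e^{-q}+1\le\Gamma^6$. Set $\rho(\emptyset)=0$. Lemma 3.3 gives integers $\beta_x$ with $|\beta_x|\le\Gamma^7$ and $\sum_x\beta_x\chi_x=\rho$ on all queries. Choose them by a fixed rule from $g$ and the sequence of query batches.

The vector $w'=w+\beta$ is in the allowed range. By induction on rounds, the real run on $(g,w')$ equals the ideal run on $(g,w)$.

The map $(g,w)\mapsto(g,w')$ is injective on good pairs. Indeed, the real run on $(g,w')$ reveals the queries, hence $\beta$, hence $w$. As $(g,w)$ is uniform and $0\le f_g\le1$,
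$$\mathbb E_{\rm real}[f_g(\tilde S)]\le\mathbb E_{\rm ideal}[f_g(\tilde S)]+2/m.$$

Finally, $f_D\le n_0(f_g+2/m)$. With (5), this gives
$$\mathbb E[f_D(\tilde S)]\le n_0\big(2J^{-b}+4r\omega+4/m\big)\le\frac{n_0}{2q}.$$
Since $\mathsf{OPT}\ge n_0/2$ and $q\ge m^{c/r^2}$, the theorem follows. □

### B.8 Proof of Lemma 4.6

We keep multiplicities in this proof, since forgetting them preserves both conclusions. Fix $j\le r$ and write $\Lambda=\Lambda_{j+1}$. Both $N_{j+1}$ and $\mathbf 1$ are mixtures of Poisson processes on $B_j$. Their intensities are constant on $B_{j+1}$ and on $B_j\setminus B_{j+1}$, and have total at most $2\Lambda$.

*Absorption.* Given the counts in these two parts, the draws are uniform within each part. Under $W_j^{i^2}$, the counts are independent Poisson variables with means at least $\Lambda^{18}\ge(q^4\Lambda^2)^3$. A sample of $N_{j+1}$ shifts them by at most $\Lambda^2$ in total, except with probability $e^{-3q}$. Lemma 3.2 with $\Delta=\Lambda^2$ gives absorption.

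*Hiding.* Let $j\ge t$ and condition on $B_1,\dots,B_{j-1}$. The factors $M_1,\dots,M_{j-1}$ are now fixed, and we average them into $\psi$. Take one Poisson process $N'$ from either mixture. Its intensity $\lambda$ satisfies $\lambda_v\le2\Lambda^3/|B_j|$.

For complex $\tau$, put $\sigma_v=\lambda_v+\tau/|B_j|$ on $B_j$, and $\sigma_v=0$ elsewhere. Define
$$\mathcal L_\tau(x)=e^{-\sum_v\sigma_v}\prod_{v\in x}\Big(1+\frac{\sigma_v|B_{j-1}|}{\Lambda_j}\Big),\qquad G(\tau)=\mathbb E_{x\sim M_j}[\psi(x)\mathcal L_\tau(x)].$$
The function $G$ is entire. For $\tau\ge0$, $\mathcal L_\tau$ is the likelihood ratio of $M_jN'\Pi_j(\tau)$ to $M_j$. So
$$\langle\psi,M_j(\mathbf 1-K_j)N'\rangle=G(0)-\sum_i\nu_iG(i^2T_j).\tag{6}$$

Let $|\tau|=q^3T_j$, so that $|\sigma_v|\le\sqrt{\Lambda_j}/|B_j|$. Let $\mathcal L'_\tau$ and $\sigma'$ come from an independent copy $(B'_j,B'_{j+1})$ of the two keys. Put $I=|B_j\cap B'_j|$, so that $\mathbb EI=|B_j|^2/|B_{j-1}|\ge1$. The Poisson generating function gives
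$$\big|\mathbb E_x\mathcal L_\tau\overline{\mathcal L'_\tau}\big|=\Big|\exp\Big(\frac{|B_{j-1}|}{\Lambda_j}\sum_v\sigma_v\overline{\sigma'_v}\Big)\Big|\le e^{I/\mathbb EI}.$$

A hypergeometric moment generating function is at most the corresponding binomial one [12]. Hence $\mathbb Ee^{I/\mathbb EI}\le e^{e-1}<9$. Write $|G(\tau)|=\theta G(\tau)$, where $|\theta|=1$ and $\theta$ depends on the keys. By Cauchy–Schwarz,
$$\mathbb E|G(\tau)|\le\big(\mathbb E_x|\mathbb E_{\rm keys}\,\theta\mathcal L_\tau(x)|^2\big)^{1/2}\le3.$$

By Cauchy's formula, the Taylor coefficients of $G$ satisfy $\mathbb E|G_u|\le3(q^3T_j)^{-u}$. By Lemma 3.1, the terms of degree below $q$ cancel in (6). So (6) has expected absolute value at most
$$\sum_{u\ge q}3\cdot2q\cdot q^{-u}\le e^{-q}/2.$$
Average over each of the two mixtures, sum over $j\ge t$, and add the error from Lemma 4.2. □

### B.9 Proof of Theorem 4.7

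Draw the keys, and then draw the $n$ tuples independently from $U$. Note that $q\ge\kappa^2$. Let $\bar U_t=\mathbb E[U\mid B_1,\dots,B_t]$, which is a distribution. Since $U^{(t)}$ depends only on these keys, Lemma 4.6 and Jensen's inequality give
$$\mathbb E|\langle\psi,U-\bar U_t\rangle|\le6re^{-q}\tag{7}$$
for every $\psi$ allowed in that lemma.

Fix a client and the history before its reply in round $t$. Let $p_0(z)$ be the probability of reply $z$ when its tuple is $\emptyset$. Let $\psi_z(x)$ be the likelihood of its replies so far, including $z$, on tuple $x$, divided by their likelihood on $\emptyset$. Privacy gives $e^{-\varepsilon}\le\psi_z\le e^\varepsilon$.

Given the keys and the history, the clients' replies are independent. This client replies $z$ with probability proportional to $p_0(z)\langle\psi_z,U\rangle$. Define an ideal run by using $\bar U_t$ in place of $U$ in round $t$.

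In the ideal run, the history before the replies of round $t$ is independent of the later keys, given $B_1,\dots,B_{t-1}$. So (7) applies to $e^{-\varepsilon}\psi_z$. The normalizing constants are at least $e^{-\varepsilon}$. Hence the two laws of one reply have expected total variation distance at most $6re^{2\varepsilon-q}$. Summing over clients and rounds, the real and ideal laws of the keys and transcript are within
$$6nr^2e^{2\varepsilon-q}\le\omega.$$

By Lemma 4.2, $1-\hat U(B_R)\ge0.6$. For $|S|\le k$, the same lemma gives
$$1-\hat U(S)\le\frac{|S\cap B_R|}{k}+\sum_{j\le r}\frac{\Lambda_jk}{|B_{j-1}|}+3r\omega\le\frac{|S\cap B_R|}{k}+4r\omega.$$
In the ideal run, $B_R$ is a uniform $k$-subset of $B_r$ given the output and the earlier keys. So $\mathbb E|\tilde S\cap B_R|/k\le\Lambda_R^{-2}=\omega$. In the real run, therefore, $\mathbb E[1-\hat U(\tilde S)]\le6r\omega$.

Since $n\ge m^2$, Hoeffding's inequality shows that, with probability at least $1/2$, the function $f_D/n$ is within $m^{-1/2}\le\omega$ of $1-\hat U$ on all sets. Conditioned on this event, $\mathsf{OPT}\ge n/2$ and
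$$\mathbb E[f_D(\tilde S)]\le13r\omega n\le\frac{n}{2\kappa}.$$
Some data set in this event satisfies the theorem. □
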